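\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Main Argument (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\nrm}[1]{\left\| #1\right\|}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\wTT}{\widetilde{\mathbf{T}}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ttt}{\mathbf{t}}
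\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{MINRES: A Short Route from Curvature Detection to Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Roosta proved that the minimal residual method (MINRES), applied to any real symmetric matrix, detects nonpositive curvature as soon as it appears in the Krylov subspace, and that until then its iterates grow in norm and decrease the quadratic model. Their proof of monotonicity rests on a closed formula for certain tridiagonal determinants and on seven technical lemmas. We prove the same results, at full strength, from two observations. Any two nonzero MINRES residuals make an acute angle, and until nonpositive curvature is detected, each step is a positive combination of residuals. Both follow in a few lines from the orthogonality condition that defines the method. The argument requires no determinants, no induction over the iterations, and no passage to another algorithm.
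\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\A\in\real^{d\times d}$ be symmetric, possibly indefinite or singular, and let $\bb\in\real^d$ be nonzero. The MINRES method of Paige and Saunders \cite{PS} treats the problem
\begin{align*}
\min_{\xx\in\real^d}\nrm{\A\xx-\bb}^2
\end{align*}
by minimizing over a growing sequence of Krylov subspaces. In Newton-type optimization, $\A$ is a Hessian and $-\bb$ is a gradient, and a small residual is not the only concern. The solver should also report nonpositive curvature (NPC) when it meets it. Until then, it should produce descent directions of increasing length along which the quadratic model decreases. For the conjugate gradient method (CG), such properties are classical \cite{HS,Steihaug}.

Liu and Roosta \cite{LR} established them for MINRES, and their theorems now support a number of nonconvex optimization algorithms, e.g., \cite{LimR23,LR2,SR,ZLOM}. They expand each step in the Lanczos basis. The coefficients involve minors of the triangular factor computed by MINRES, and most of the work goes into finding the signs of these minors.

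A second route passes through the conjugate residual method (CR). Fong and Saunders \cite{FS} proved monotonicity for positive definite $\A$ by following signs through the CR recurrences, and Dahito and Orban \cite{DO} studied CR in the presence of negative curvature. Results for CR transfer to MINRES because the two methods agree as long as CR does not break down \cite[Theorem 5]{LLR}; see also \cite[\S5.4]{RMO}. A complete proof along these lines has to include the conjugacy relations of CR, its equivalence with MINRES, and the sign analysis. Here we work instead with the MINRES residuals alone.

After fixing notation and outlining the argument, we recall MINRES in Section~\ref{sec:review}. Section~\ref{sec:nc} treats curvature detection and Section~\ref{sec:mono} treats monotonicity. A small example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} recovers the determinant theorem of \cite{LR} as a by-product.

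\subsubsection*{Notation and definitions}
We keep the symbols of \cite{LR} and use the theorem numbers of its arXiv version. Arithmetic is exact, $\ip{\xx,\yy}=\xx^\T\yy$, the norm is Euclidean, and $\ee_j$ is the $j$th coordinate vector. We write $\K_k=\operatorname{Span}\{\bb,\A\bb,\ldots,\A^{k-1}\bb\}$ and $\K_0=\{\zero\}$. The MINRES iterates are $\xx_k$, with $\xx_0=\zero$. The residuals, their curvatures, the steps, and the quadratic model are
\begin{align*}
\rr_k=\bb-\A\xx_k,\qquad \rho_k=\ip{\rr_k,\A\rr_k},\qquad \uu_k=\xx_k-\xx_{k-1},\qquad m(\xx)=\tfrac12\ip{\xx,\A\xx}-\ip{\bb,\xx}.
\end{align*}

\begin{definition}
An \emph{NPC direction} is a nonzero vector $\vv$ with $\ip{\vv,\A\vv}\le0$.
\end{definition}

\begin{definition}
The \emph{grade} $g$ of $\bb$ with respect to $\A$ is the largest $k$ for which $\dim\K_k=k$.
\end{definition}

\subsubsection*{Contributions}
Theorems~\ref{thm:T}--\ref{thm:mono} below contain Theorems 1, 2, 4 and 5 of \cite{LR}, which together make up the main result of that paper. Our contribution is the proof.

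\begin{informal}
\leavevmode
\begin{enumerate}[label=\textup{\textbf{(\Roman*)}}]
\item The residuals are $\A$-orthogonal. Hence $\A$ is positive definite on $\K_k$ exactly when $\rho_0,\ldots,\rho_{k-1}>0$.
\item The residuals satisfy $\ip{\rr_j,\rr_k}=\nrm{\rr_k}^2$ for $j\le k$. Hence positive combinations of nonzero residuals have positive inner products with one another.
\item The same identity shows that $\ip{\rr_j,\A\uu_k}$ has one common value for all $j<k$. Before NPC is detected this value is positive, so $\uu_k$ is a positive multiple of $\sum_{j<k}\rr_j/\rho_j$.
\end{enumerate}
Detection is \textup{(I)}, and monotonicity follows from \textup{(II)} and \textup{(III)}.
\end{informal}

\begin{remark}[Origin of the ingredients]
Step (I) is the argument of \cite[Theorem 1]{LR}, with its case distinction removed. The identity in (II) is known; see Lim and Roosta \cite[(2.3)]{LimR23}. The sum in (III) is what one gets by unrolling the CR recurrence for the search direction. It is the analogue of the expansion of a CG direction in CG residuals \cite{HS}, which explains the growth of the CG iterates \cite{Steihaug}. The closest argument we know is \cite[Lemma 2]{LimR25}, where, for CR with $\A\succ\zero$, the unrolled direction is paired with $\bb$ to bound the growth of $\ip{\xx_k,\bb}$. That paper also reproves several of the positive definite inequalities for CR, in an appendix that we have not consulted. What we add is that (III) can be read off from (II) with no recurrence, and that the two yield all the inequalities of the main result of \cite{LR} for every symmetric $\A$.
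\end{remark}

\section{MINRES: Review}
\label{sec:review}
The iterate $\xx_k$ minimizes $\nrm{\bb-\A\xx}$ over $\K_k$. Equivalently,
\begin{align}
\label{eq:PG}
\xx_k\in\K_k,\qquad \rr_k\perp\A\K_k,\qquad 0\le k\le g.
\end{align}
Our argument uses \eqref{eq:PG} and the fact that $\rr_k\ne\zero$ for $k<g$. However, the curvature test of \cite{LR} is phrased in terms of the scalars of the standard implementation \cite{CPS,PS}, so we recall how these are defined.

\subsubsection*{Lanczos process}
Starting with $\vv_1=\bb/\nrm{\bb}$, the Lanczos process produces orthonormal vectors $\vv_1,\ldots,\vv_g$ such that the columns of $\VV_k=[\vv_1\ \cdots\ \vv_k]$ span $\K_k$. The matrix $\TT_k=\VV_k^\T\A\VV_k$ is tridiagonal, with off-diagonal entries $\beta_2,\ldots,\beta_k>0$. Thus $\TT_k\succ\zero$ means that $\K_k$ contains no NPC direction. Setting $\beta_{g+1}=0$ and $\vv_{g+1}=\zero$, we have
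\begin{align*}
\A\VV_k=\VV_{k+1}\wTT_k,\qquad \wTT_k=\begin{bmatrix}\TT_k\\ \beta_{k+1}\ee_k^\T\end{bmatrix},\qquad 1\le k\le g.
\end{align*}

\subsubsection*{QR decomposition}
MINRES builds orthogonal matrices $\QQ_k$ of order $k+1$ that make $\wTT_k$ upper triangular, starting from $\QQ_0=[1]$ and $c_0=-1$. The first $k-1$ columns of $\TT_k$ form $\wTT_{k-1}$, so $\QQ_{k-1}\TT_k$ is upper triangular. Its last diagonal entry is called $\gamma_k^{(1)}$. One more reflection removes $\beta_{k+1}$:
\begin{gather*}
\gamma_k^{(2)}=\sqrt{(\gamma_k^{(1)})^2+\beta_{k+1}^2},\qquad c_k=\gamma_k^{(1)}/\gamma_k^{(2)},\qquad s_k=\beta_{k+1}/\gamma_k^{(2)},\\
\QQ_k=\begin{bmatrix}\mathbf{I}_{k-1}&&\\&c_k&s_k\\&s_k&-c_k\end{bmatrix}\begin{bmatrix}\QQ_{k-1}&\\&1\end{bmatrix},\qquad
\QQ_k\wTT_k=\begin{bmatrix}\RR_k\\ \zero^\T\end{bmatrix}.
\end{gather*}
Here $\RR_k$ is upper triangular with diagonal $\gamma_1^{(2)},\ldots,\gamma_k^{(2)}$. For $k<g$, both $\gamma_k^{(2)}$ and $s_k$ are positive; the case $\gamma_g^{(2)}=0$ is dealt with below. If $\zz_k^\T$ denotes the last row of $\QQ_{k-1}$, then these definitions say that
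\begin{align}
\label{eq:z}
\zz_k^\T\TT_k=\gamma_k^{(1)}\ee_k^\T,\qquad \ee_k^\T\zz_k=-c_{k-1},\qquad 1\le k\le g.
\end{align}

\subsubsection*{Updates}
Let $\phi_0=\nrm{\bb}$, $\phi_k=s_k\phi_{k-1}$, $\tau_k=c_k\phi_{k-1}$, and $\ttt_k=(\tau_1,\ldots,\tau_k)^\T$. For $\yy\in\real^k$,
\begin{align*}
\bb-\A\VV_k\yy=\VV_{k+1}\big(\phi_0\ee_1-\wTT_k\yy\big)=\VV_{k+1}\QQ_k^\T\begin{bmatrix}\ttt_k-\RR_k\yy\\ \phi_k\end{bmatrix}.
\end{align*}
The minimizer is therefore $\xx_k=\VV_k\RR_k^{-1}\ttt_k$, and the step is $\uu_k=\tau_k\dd_k$ with $\dd_k=\VV_k\RR_k^{-1}\ee_k$. The same display, together with $\rr_0=\bb$, gives
\begin{align}
\label{eq:r}
\rr_{k-1}=\phi_{k-1}\VV_k\zz_k,\qquad \nrm{\rr_{k-1}}=\phi_{k-1}>0,\qquad 1\le k\le g.
\end{align}
If $\gamma_g^{(2)}=0$, MINRES skips the last reflection and sets $\xx_g=\xx_{g-1}$. Then \eqref{eq:PG} still holds, because $\A\rr_{g-1}=\phi_{g-1}\VV_g\TT_g\zz_g=\zero$ by \eqref{eq:z}.

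The \emph{NPC condition} of \cite{LR} at iteration $k$ is
\begin{align}
\label{eq:NPC}
c_{k-1}\gamma_k^{(1)}\ge0.
\end{align}
We say that \emph{NPC has not been detected by iteration $k$} if \eqref{eq:NPC} fails at each of the iterations $1,\ldots,k$.

\section{MINRES: Main properties}
\label{sec:main}

\subsection{Nonpositive curvature detection}
\label{sec:nc}
We begin with the inner products between residuals, and with the meaning of \eqref{eq:NPC}.

\begin{lemma}
\label{lem:res}
The MINRES residuals satisfy
\begin{subequations}
\begin{align}
\ip{\rr_j,\rr_k}&=\nrm{\rr_k}^2, && 0\le j\le k\le g,\label{eq:acute}\\
\ip{\rr_j,\A\rr_k}&=0, && 0\le j<k\le g,\label{eq:conj}\\
\rho_{k-1}&=-\phi_{k-1}^2c_{k-1}\gamma_k^{(1)}, && 1\le k\le g.\label{eq:rho}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
For $j\le k$, the vector $\rr_j-\rr_k=\A(\xx_k-\xx_j)$ lies in $\A\K_k$. For $j<k$, so does $\A\rr_j$, since $\rr_j\in\K_{j+1}$. By \eqref{eq:PG}, both vectors are orthogonal to $\rr_k$, which gives \eqref{eq:acute} and \eqref{eq:conj}. By \eqref{eq:r}, we have $\rho_{k-1}=\phi_{k-1}^2\zz_k^\T\TT_k\zz_k$, and \eqref{eq:z} turns this into \eqref{eq:rho}.
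\end{proof}

\begin{theorem}[Certificate for $\TT_k\succ\zero$]
\label{thm:T}
For $1\le k\le g$, the following are equivalent:
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item NPC has not been detected by iteration $k$;
\item $\rho_0,\ldots,\rho_{k-1}>0$;
\item $\TT_k\succ\zero$.
\end{enumerate}
When they hold, $\rr_0,\ldots,\rr_{k-1}$ is a basis of $\K_k$. If $k$ is the first index with $\TT_k\not\succ\zero$, then \eqref{eq:NPC} holds for the first time at iteration $k$, and $\rr_{k-1}$ is an NPC direction.
\end{theorem}
\begin{proof}
By \eqref{eq:rho} and \eqref{eq:r}, (i) and (ii) are equivalent. The vectors $\rr_0,\ldots,\rr_{k-1}$ are nonzero and lie in $\K_k$, so (iii) implies (ii). Conversely, for $\yy=\sum_{j<k}\xi_j\rr_j$, identity \eqref{eq:conj} gives
\begin{align*}
\ip{\yy,\A\yy}=\sum_{j<k}\xi_j^2\rho_j.
\end{align*}
Under (ii), this is positive unless every $\xi_j$ vanishes. So these $k$ residuals are independent, they span $\K_k$, and (iii) holds. The last claim follows by comparing the equivalence at $k-1$ and at $k$.
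\end{proof}

As observed in \cite{LR}, the certificate extends to $\A$ when $\K_g$ contains an eigenvector for every eigenvalue.

\begin{theorem}[Certificate for $\A$]
\label{thm:A}
Suppose that $\A$ has exactly $g$ distinct eigenvalues. If $\A\not\succ\zero$, and in particular if $\A\not\succeq\zero$, then $\TT_g\not\succ\zero$ and \eqref{eq:NPC} holds for some $k\le g$.
\end{theorem}
\begin{proof}
Let $\bb_1,\ldots,\bb_g$ be the orthogonal projections of $\bb$ onto the eigenspaces of $\A$. Their span contains the $g$-dimensional space $\K_g$, so they form a basis of it. One of them belongs to a nonpositive eigenvalue and is thus an NPC direction in $\K_g$. Now apply Theorem~\ref{thm:T}.
\end{proof}

\subsection{Monotonicity properties}
\label{sec:mono}
Let $\Cone$ be the set of combinations of $\rr_0,\ldots,\rr_{g-1}$ whose coefficients are nonnegative and not all zero. These residuals are nonzero, so \eqref{eq:acute} gives
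\begin{align}
\label{eq:cone}
\ip{\yy,\yy'}>0\qquad\text{for all }\yy,\yy'\in\Cone.
\end{align}
Note that $\bb=\rr_0\in\Cone$. The next lemma puts the steps and the iterates in $\Cone$ too. It takes the place of Theorem 3 and the whole appendix of \cite{LR}.

\begin{lemma}
\label{lem:step}
Suppose that NPC has not been detected by iteration $k$, where $1\le k\le g$. Then
\begin{subequations}
\begin{align}
\ip{\rr_j,\A\uu_k}&=\nrm{\A\uu_k}^2>0,\qquad 0\le j<k,\label{eq:const}\\
\uu_k&=\nrm{\A\uu_k}^2\sum_{j=0}^{k-1}\frac{\rr_j}{\rho_j}.\label{eq:step}
\end{align}
\end{subequations}
In particular, $\uu_k$ and $\xx_k$ are positive combinations of $\rr_0,\ldots,\rr_{k-1}$, and so lie in $\Cone$.
\end{lemma}
\begin{proof}
We have $\A\uu_k=\rr_{k-1}-\rr_k$. This vector is nonzero, since by \eqref{eq:conj} its inner product with $\A\rr_{k-1}$ is $\rho_{k-1}>0$. For $j<k$, two uses of \eqref{eq:acute} give
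\begin{align*}
\ip{\rr_j,\rr_{k-1}-\rr_k}=\nrm{\rr_{k-1}}^2-\nrm{\rr_k}^2=\nrm{\rr_{k-1}-\rr_k}^2,
\end{align*}
which is \eqref{eq:const}. Since $\uu_k\in\K_k$, Theorem~\ref{thm:T} lets us write $\uu_k=\sum_{j<k}\xi_j\rr_j$. Then $\xi_j\rho_j=\ip{\rr_j,\A\uu_k}$ by \eqref{eq:conj}, which is \eqref{eq:step}. Finally, the hypothesis also covers all earlier steps, and $\xx_k=\uu_1+\cdots+\uu_k$.
\end{proof}

The two monotonicity theorems of \cite{LR} now follow by taking inner products.

\begin{theorem}
\label{thm:descent}
Suppose that NPC has not been detected by iteration $k$, where $1\le k<g$. Then
\begin{subequations}
\begin{align}
\ip{\xx_k,\bb}-\ip{\xx_k,\A\xx_k}&>0,\label{eq:d1}\\
\ip{\xx_k,\rr_k}>\ip{\xx_{k-1},\rr_k}&\ge0,\label{eq:d2}\\
\ip{\xx_k,\rr_{k-1}}>\ip{\xx_k,\rr_k}&>0,\label{eq:d3}
\end{align}
\end{subequations}
with equality in \eqref{eq:d2} only for $k=1$.
\end{theorem}
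\begin{proof}
The vectors $\rr_k$, $\xx_k$ and $\uu_k$ lie in $\Cone$, and so does $\xx_{k-1}$ if $k>1$. By \eqref{eq:cone}, $\ip{\xx_k,\rr_k}>0$, which is \eqref{eq:d1}. Likewise $\ip{\uu_k,\rr_k}>0$, and $\ip{\xx_{k-1},\rr_k}$ is positive for $k>1$ and zero for $k=1$. This gives \eqref{eq:d2}. Since $\xx_k$ is a positive combination of $\rr_0,\ldots,\rr_{k-1}$, \eqref{eq:const} gives $\ip{\xx_k,\rr_{k-1}-\rr_k}=\ip{\xx_k,\A\uu_k}>0$, and \eqref{eq:d3} follows.
\end{proof}

When $\A\xx^\star=\bb$ has a solution, let $E(\xx)=\ip{\xx^\star-\xx,\A(\xx^\star-\xx)}$ be the energy error. It may be negative if $\A$ is indefinite.

\begin{theorem}
\label{thm:mono}
Suppose that NPC has not been detected by iteration $k$, where $1\le k\le g$. Put $\xx(\omega)=\xx_{k-1}+\omega\tau_k\dd_k=\xx_{k-1}+\omega\uu_k$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}}]
\item $m(\xx(\omega))$ is strictly decreasing on $(-\infty,1]$. In particular, $m(\xx_k)<m(\xx_{k-1})$.
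\item If $\bb\in\operatorname{Range}(\A)$, then $E(\xx(\omega))$ is strictly decreasing on $(-\infty,1]$. In particular, $E(\xx_k)<E(\xx_{k-1})$.
\item $\nrm{\xx(\omega)}$ is strictly increasing on $[0,\infty)$. In particular, $\nrm{\xx_k}>\nrm{\xx_{k-1}}$.
\item $\ip{\xx_k,\bb}>\ip{\xx_{k-1},\bb}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\uu_k$ is a positive combination of $\rr_0,\ldots,\rr_{k-1}$, we have $\ip{\uu_k,\rr_k}\ge0$ by \eqref{eq:acute} and $\ip{\uu_k,\A\uu_k}>0$ by \eqref{eq:const}. As $\bb-\A\xx(\omega)=\rr_k+(1-\omega)\A\uu_k$, it follows that
\begin{align*}
\frac{d}{d\omega}\,m(\xx(\omega))=-\ip{\uu_k,\rr_k}-(1-\omega)\ip{\uu_k,\A\uu_k}<0,\qquad\omega<1.
\end{align*}
This proves (a). It also proves (b), because $E(\xx)=2m(\xx)+\ip{\xx^\star,\bb}$. Next, $\uu_k,\bb\in\Cone$ and $\xx(\omega)\in\Cone$ for $\omega>0$. Hence \eqref{eq:cone} gives
\begin{align*}
\frac{d}{d\omega}\nrm{\xx(\omega)}^2=2\ip{\uu_k,\xx(\omega)}>0\quad(\omega>0),\qquad\text{and}\qquad\ip{\uu_k,\bb}>0,
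\end{align*}
which prove (c) and (d).
\end{proof}

\begin{remark}[The last iteration]
The statements of \cite{LR} about $k=g$ are covered as well. If NPC has not been detected by iteration $g$, then Theorem~\ref{thm:mono} applies. Moreover $\gamma_g^{(2)}\ne0$, so $s_g=\phi_g=0$ and $\rr_g=\zero$, while $\ip{\xx_g,\rr_{g-1}}>0$ by \eqref{eq:cone}. If $\bb\notin\operatorname{Range}(\A)$, then $\rr_g\ne\zero$, which forces $\gamma_g^{(2)}=\gamma_g^{(1)}=0$. In that case \eqref{eq:NPC} holds at iteration $g$ and $\xx_g=\xx_{g-1}$.
\end{remark}

\section{Numerical example}
\label{sec:example}
The following indefinite instance, with $g=3$, can be checked by hand:
\begin{align*}
\A=\begin{bmatrix}2&-1&0\\-1&1&-1\\0&-1&0\end{bmatrix},\quad\bb=\ee_1,\qquad
\begin{array}{c|cccc}
k&\xx_k^\T&\rr_k^\T&\rho_k&m(\xx_k)\\\hline
0&(0,0,0)&(1,0,0)&2&0\\
1&(2,0,0)/5&(1,2,0)/5&2/25&-6/25\\
2&(3,1,0)/6&(1,2,1)/6&-1/18&-23/72\\
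3&(1,0,-1)/2&(0,0,0)&0&-1/4
\end{array}
\end{align*}
Here $\nrm{\A\uu_2}^2=1/5-1/6=1/30$, and \eqref{eq:step} gives $\uu_2=\frac1{30}\big(\frac12\rr_0+\frac{25}2\rr_1\big)=\frac1{30}(3,5,0)^\T$, in agreement with the table. Since $\rho_2<0$, NPC is detected at iteration $3$. The model increases at that iteration, so the hypothesis of Theorem~\ref{thm:mono} cannot be dropped.

\section{Conclusions}
\label{sec:conclusion}
The results of Liu and Roosta come from two Gram matrices of the MINRES residuals. The one for the form $\ip{\cdot,\A\,\cdot}$ is diagonal, and this gives curvature detection. The Euclidean one has the entries $\nrm{\rr_{\max\{i,j\}}}^2$. It supplies both the coefficients of a step in the residual basis and the signs of the inner products needed for monotonicity.

\appendix
\section{The minors of $\RR_k$}
\label{sec:appendix}
Nothing above depends on this appendix. Liu and Roosta point out that their determinant theorem \cite[Theorem 3]{LR} is of interest in its own right, so we show that it too follows from Lemma~\ref{lem:step}. For $1\le l<k$, let $q_{(k,l)}$ be the minor of $\RR_k$ in rows $k-l,\ldots,k-1$ and columns $k-l+1,\ldots,k$.

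\begin{corollary}
If NPC has not been detected by iteration $k\le g$, then $q_{(k,l)}>0$ for $1\le l<k$.
\end{corollary}
\begin{proof}
Cramer's rule, applied to the trailing block of order $l+1$ of the triangular matrix $\RR_k$, gives
\begin{align*}
\ip{\vv_{k-l},\dd_k}=\ee_{k-l}^\T\RR_k^{-1}\ee_k=\frac{(-1)^l\,q_{(k,l)}}{\gamma_{k-l}^{(2)}\cdots\gamma_k^{(2)}}.
\end{align*}
It remains to show that the left side has sign $(-1)^l$. Since \eqref{eq:NPC} fails, $c_{i-1}c_i<0$ for $1\le i\le k$. As $c_0=-1$, the sign of $c_i$ is $(-1)^{i-1}$, and that of $\tau_k$ is $(-1)^{k-1}$. By the definition of $\QQ_j$, we have $\zz_1=[1]$ and $\zz_{j+1}^\T=[\,s_j\zz_j^\T,\ -c_j\,]$. So for $i\le j\le k$, the $i$th entry of $\zz_j$ has sign $(-1)^{i-1}$. By \eqref{eq:r} and \eqref{eq:step}, $\uu_k$ is a positive combination of $\VV_1\zz_1,\ldots,\VV_k\zz_k$, and therefore $\ip{\vv_i,\uu_k}$ has sign $(-1)^{i-1}$ for $i\le k$. Take $i=k-l$ and divide by $\tau_k$.
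\end{proof}

\end{document}
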